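# Classification of the Robust Full-Support Working Models for the Mean Function with Panel Count Data

Claude

*Autonomous unpublished manuscript*

## Summary

We determine which counting-process likelihoods still identify the mean function from panel count data when the process is misspecified. A working model, identified with its closure, is called robust if its likelihood is Fisher consistent for the mean function under every counting process with finite mean and every independent visit scheme with finitely many possible schedules. The model need not be smooth and may have nuisance parameters of any dimension. We prove that a robust model containing a single full-support law other than a Poisson or gamma-mixed Poisson process must be fully nonparametric: it approximates every finite-dimensional distribution of every counting process. This yields a complete list of the robust models whose members have full support. In particular, no frailty, Cox, Poisson cluster or Markov model containing such a law is robust. For counts with a known upper bound, the same dichotomy holds with the binomial process as the exception.

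*Some key words:* Counting process; Fisher consistency; Frailty; Markov model; Maximum likelihood estimator; Model misspecification; Panel count data; Working model.

## 1 Introduction

This article asks which likelihoods can be trusted to estimate the mean function of a counting process from panel count data. Such data record how many recurrent events a subject has had by each of a few visits, but not when the events occurred. The visit times differ between subjects, and the dependence among events is rarely known. The Veterans Administration bladder tumour trial, in which new tumours were counted at irregular follow-up visits, is a standard example.

Sun & Kalbfleisch (1995) estimated the mean function by isotonic regression. Wellner & Zhang (2000) maximised the likelihood of a nonhomogeneous Poisson process and showed that the estimator is consistent even if the process is not Poisson. Lu, Zhang & Huang (2007) maximised the same likelihood over monotone splines and obtained faster convergence. Robustness of this kind is the main justification for these methods, and it remains a goal in regression problems (Wellner & Zhang, 2007; Sun et al., 2026).

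In a simulation with a three-point mixed Poisson process, Lu et al. (2007) found that their estimators remained nearly unbiased but became more variable. It is therefore natural to look for a working model that describes the process better and is still robust. A gamma frailty is one such extension (Thall, 1988; Zhang & Jamshidian, 2003; Hua, Zhang & Tu, 2014). Other candidates include general frailties, zero inflation, self-exciting processes and the Markov models of Kalbfleisch & Lawless (1985). The last seem promising, because with continuously observed, independently censored paths the Markov estimator of occupation probabilities is valid for non-Markov processes (Datta & Satten, 2001).

The closest earlier characterisations concern exponential families. Gourieroux, Monfort & Trognon (1984) showed that, among regular families indexed by their mean, only linear exponential families give consistent pseudo-maximum likelihood estimators. Bar-Lev et al. (1994) classified the multivariate natural exponential families whose margins are again natural exponential families. For a regular model without nuisance parameters, these results already point to the Poisson, negative binomial and binomial processes.

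Those results do not cover jointly estimated nuisance parameters, for which the answer must be different. With a single common visit, many two-parameter count models estimate the mean correctly (Puig & Valero, 2006). With arbitrary visits, so does the model consisting of all counting processes.

We show that, for models whose members have full support, nothing lies between these extremes. If the likelihood is robust in the sense of §2, then the model either consists of Poisson and gamma-mixed Poisson processes or places no restriction on finite-dimensional distributions. Thus a robust model that includes the process in the second simulation of Lu et al. (2007) must approximate every counting process. The robustness of the gamma-mixed Poisson likelihood is known. Our contribution is the converse, which assumes no parameterisation, smoothness or tail condition on the working model.

Section 2 defines working likelihoods and robustness. Section 3 states the classification, and §4 applies it to common models. Section 5 discusses its scope. The proofs are in the Appendix.

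## 2 Working Likelihoods for the Mean Function

Let $\{N(t):0\le t<\tau\}$ be a nondecreasing integer-valued process with $N(0)=0$, true law $P$ and finite mean function $\Lambda_0(t)=E_PN(t)$. Simultaneous events are allowed. For a finite set $S\subset(0,\tau)$, write $N_S=\{N(t):t\in S\}$, and let $Q_S$ be the probability mass function of $N_S$ under a law $Q$.

A subject is seen at a finite nonempty set of times $T$, called the schedule, which is independent of $N$. The distribution $G$ of $T$ is the visit scheme. We consider schemes with finitely many possible schedules and denote their union by $V$.

A *working model* is any nonempty set $\mathcal Q$ of laws of counting processes. Its log likelihood for $n$ independent subjects, and the expected contribution of one subject, are

$$
l_n(Q)=\sum_{i=1}^n\log Q_{T_i}\big(N^{(i)}_{T_i}\big),\qquad L(Q)=\sum_S G(S)\,E_P\log Q_S(N_S).
$$

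Both depend on $Q$ only through $Q_V$. Let $\mathcal Q_V$ be the closure of $\{Q_V:Q\in\mathcal Q\}$ in total variation. Passing to the closure does not change the supremum of $l_n$. For example, Poisson models with arbitrary mean functions and with monotone spline mean functions on arbitrary knots have the same closure. A maximiser of $L$ over $\mathcal Q_V$ is called a *fit*.

**Definition 1.** The model $\mathcal Q$ is *robust* if, for every $P$ with finite mean and every such $G$ for which $\sup_{\mathcal Q_V}L>-\infty$, some fit has mean $\Lambda_0(t)$ at every $t\in V$.

This is a weak form of Fisher consistency. To interpret its failure, allow counts to equal $\infty$, so that the weak closure of the model is compact. By Wald's theorem (van der Vaart, 1998, Theorem 5·14), the estimated law converges in probability to the set of maximisers of $L$ in that closure. If the model is not robust then, for some $P$ and $G$, every one of these maximisers has the wrong mean at some visit time.

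A *gamma-Poisson process* with mean function $\Lambda$ and dispersion $\kappa\ge0$ is, given $Z$, a Poisson process with mean function $Z\Lambda$. Here $Z$ is gamma with mean one and variance $\kappa$, and $\kappa=0$ gives the Poisson process.

On $V=\{t_1<\dots<t_m\}$, with $t_0=0$, the increments $Y_j=N(t_j)-N(t_{j-1})$ of this process have probabilities

$$
Q(y)=Q(0)\prod_{i=0}^{|y|-1}(1+i\kappa)\prod_{j=1}^m\frac{a_j^{y_j}}{y_j!},\qquad a_j=\frac{\Lambda(t_j)-\Lambda(t_{j-1})}{1+\kappa\Lambda(t_m)}, \tag{1}
$$

where $|y|=\sum_j y_j$. Conversely, every probability mass function of this form with $\kappa\ge0$ and $a_j\ge0$ is gamma-Poisson, since summability forces $\kappa\sum_j a_j<1$.

For $\mathcal K\subset[0,\infty)$, let $\mathcal G_V(\mathcal K)$ consist of the laws (1) with $\kappa\in\mathcal K$ and $\Lambda$ arbitrary.

**Definition 2.** The model $\mathcal Q$ is *saturated* if, for every finite $V$, the set $\mathcal Q_V$ contains every law of a nondecreasing vector of nonnegative integers indexed by $V$.

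## 3 Main Results

A law has *full support* if, on every finite set of times, it gives positive probability to every nondecreasing vector of nonnegative integers. Mixed Poisson processes with strictly increasing mean functions have this property.

**Theorem 1** (*Dichotomy*). *If a robust model contains a full-support law that is not gamma-Poisson, then the model is saturated.*

The proof uses only very simple schemes. Either all subjects have the same schedule $V$, or each has schedule $V$ or a fixed subset of $V$ with equal probabilities.

To obtain a complete list we impose the following condition.

*Condition 1.* Every law in $\mathcal Q$ has full support.

The condition does not restrict the limits included in $\mathcal Q_V$, such as Poisson processes whose mean functions have flat parts.

**Theorem 2** (*Classification*). *Under Condition 1, $\mathcal Q$ is robust if and only if one of the following holds:*

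(i) *there is a nonempty closed set $\mathcal K\subset[0,\infty)$ such that $\mathcal Q_V=\mathcal G_V(\mathcal K)$ for every finite $V$;*

(ii) *$\mathcal Q$ is saturated.*

Progressive multistate processes are counting processes with a known upper bound $B$. For these, we restrict the true and working laws to $N\le B$, and define robustness, saturation and full support relative to this restriction. A *binomial process* counts how many of $B$ independent and identically distributed event times have occurred. These times may fall at or after $\tau$.

**Theorem 3** (*Bounded counts*). *Suppose that the counts are bounded by a known $B\ge2$ and that every working law has full support in this setting. Then the model is robust if and only if it is saturated or, for every finite $V$, $\mathcal Q_V$ consists exactly of the laws on $V$ of all binomial processes.*

The proof of Theorem 1 has three parts. First, robustness forces the model to be invariant under exponential tilting of conditional laws. Secondly, the directions in which these tilts can move a law are determined by the factorisations of its conditional generating polynomials. Thirdly, one departure from the gamma-Poisson form can be propagated until any prescribed finite collection of these polynomials is irreducible. The probabilities of individual count patterns can then be changed separately.

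## 4 Examples

### 4.1 Commonly Used Models

**Corollary 1.** *Let $\mathcal Q$ contain a full-support law that is not gamma-Poisson. Then $\mathcal Q$ is not robust if each of its members is a Cox or Poisson cluster process, or if all its members are Markov.*

Indeed, in the first case $N(t)$ is mixed Poisson or compound Poisson. The probabilities $q_k=\mathrm{pr}\{N(t)=k\}$ therefore satisfy $q_1^2\le2q_0q_2$. In the second case, the counts at three times satisfy the polynomial identities of conditional independence. Both restrictions are preserved under limits, so the model is not saturated and Theorem 1 applies.

The first case includes lognormal, inverse Gaussian, finite-mixture and nonparametric frailty models. It also includes zero-inflated Poisson, log-Gaussian Cox and Markov-modulated Poisson models, and linear Hawkes models, which are cluster processes (Hawkes & Oakes, 1974). Under Condition 1, the Poisson model is, up to closure, the only robust model with independent increments.

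The mean is a linear combination of the occupation probabilities. Theorem 3 therefore shows that the Markov robustness found by Datta & Satten (2001) does not extend to panel observation, even for a progressive process with three states.

### 4.2 Two Visits with Random Dropout

For frailty models, two visits suffice to produce a bias. Let every subject be seen at $s$, and again at $t>s$ with probability $\rho\in(0,1)$.

**Proposition 1.** *Let $\mathcal Q$ be any class of mixed Poisson processes. Suppose that $Q\in\mathcal Q$ has a mean-one frailty that is neither gamma nor constant, and that its mean function satisfies $0<\Lambda(s)<\Lambda(t)$. Then there is a $c\ne0$ with the following property. For all small $|\epsilon|$, some true law on $\{s,t\}$ at total variation distance $O(|\epsilon|)$ from $Q$ has unique fit $Q$ and mean $\Lambda_0(t)=\Lambda(t)+c\epsilon$.*

The bias can also be large. Consider the zero-inflated Poisson model in which a subject is susceptible with probability $\phi$, and then has mean increments $a$ and $b$. Suppose that in truth every subject has $M$ events. They all occur before $s$ with probability $p\in(0,1)$, and otherwise all occur between $s$ and $t$. With $q=(1-\rho)(1-p)$,

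$$
L=(1-q)(\log\phi-a)+pM\log a+q\log(1-\phi+\phi e^{-a})+\rho\{(1-p)M\log b-b\}+\text{constant}.
$$

At the maximum, $b=(1-p)M$ and $a\ge pM$. For large $M$, the remaining equations are $\phi(1-e^{-a})=1-q$ and $\phi a=pM$. The ratio of the fitted to the true mean at $t$ therefore satisfies

$$
\phi(a+b)/M\to1-(1-\rho)(1-p)^2\qquad(M\to\infty).
$$

For $\rho=0.5$ and $p=0.2$ the limit is $0.68$, although dropout is completely at random. The Poisson fit has the correct mean.

## 5 Discussion

The results show that the choice of likelihood in Wellner & Zhang (2000) and Lu et al. (2007) was close to forced. Among full-support counting-process likelihoods that are robust and not saturated, the only freedom beyond the mean function is one scalar dispersion parameter. To use a richer dependence structure while retaining this robustness, one must either saturate the model or use a criterion that is not such a likelihood. The pseudolikelihood of Wellner & Zhang (2000) and the estimating equations of Hua & Zhang (2012) are criteria of the latter kind.

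The theorems are qualitative. They do not bound the bias of a given model, which may be small in a particular study. Nor do they exclude robustness under a restricted class of visit schemes, such as common visit times. In the proportional mean regression model one might require consistency only for the regression coefficient. The likelihoods with that weaker property are not classified here.

## Appendix

Fix $V=\{t_1<\dots<t_m\}$. We regard laws on $V$ as probability mass functions of the increment vector $Y$, and each $N_S$ as a function of $Y$. Every such law with finite mean is an admissible true law, because the prescribed numbers of events can be placed uniformly in the intervals.

We use the following notation.

- We write $Qh=\sum_yQ(y)h(y)$, $z^y=\prod_jz_j^{y_j}$ and $y!=\prod_j y_j!$. The unit vectors are $e_j$, and $\ell$ always denotes a linear function of $y$.
- *Level $r$* is the set $\{|y|=r\}$, and $F_B=\{|y|\le B\}$. A level of $Q$ is *multinomial* if on it $Q(y)=ca^y/y!$, with $c>0$ and all $a_j>0$.
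- The law $Q^{[h]}$ is $Qe^h$, renormalised within each level so that the level keeps its mass.
- The Kullback–Leibler divergence is $D(P,Q)$, and $d(P)=\inf_{Q\in\mathcal Q_V}D(P,Q)$.

Unless a scheme is specified, a fit refers to the scheme in which all subjects have schedule $V$. Laws with finite mean have finite entropy. Pointwise convergence to a probability mass function implies convergence in total variation.

For closed $\mathcal K$, the set $\mathcal G_V(\mathcal K)$ is closed. Along a convergent sequence with bounded $\kappa$, tightness bounds $\Lambda(t_m)$, so the parameters converge along a subsequence. If instead $\kappa\to\infty$, the mass of every level $r\ge1$ tends to zero, and the only possible limit is the law with $\Lambda=0$.

Until the end of the proof of Theorem 1, $\mathcal Q$ is assumed robust.

### Consequences of robustness

**Lemma A1.** *Let $Q\in\mathcal Q_V$ have finite mean. Let $R\ge0$ be a finite measure with finite first moment and $\sum R\log Q>-\infty$. Let $\psi(Q')$ be a twice continuously differentiable function of the values $\log Q'(y)$ at finitely many points where $Q(y)>0$. Let $g(y)$ be its partial derivatives at $Q$, extended by zero.*

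*If $Q$ is a local maximiser of $\psi(Q')+\sum R\log Q'$ in $\mathcal Q_V$, then for every $\ell$:*

(i) $\sum(R+g)(\ell-Q\ell)=0$;

(ii) *if $R=0$, then $\sum g\{E_Q(\ell\mid N_S)-Q\ell\}=0$ for every nonempty $S\subset V$.*

*Proof.* By Taylor's theorem and Pinsker's inequality, all $Q'\in\mathcal Q_V$ in a neighbourhood of $Q$ satisfy

$$
\sum(R+g)\log(Q'/Q)\le C_1D(Q,Q').
$$

Outside this neighbourhood, $D(Q,Q')$ is bounded away from zero. Choose $C_2$ so that $M=C_2Q+R+g\ge0$. For every $Q'$ we have $\sum M\log(Q'/Q)\le-\sum M\log Q<\infty$.

Hence, for large $C$, the nonnegative measure $P=CQ+R+g$ satisfies $\sum P\log(Q'/Q)<0$ for all $Q'\ne Q$ in $\mathcal Q_V$. Thus $Q$ is the unique fit of the normalised $P$. Robustness gives $P(\ell-Q\ell)=0$, which is (i).

If $R=0$, then $P\le bQ$ for some $b$. Put $w=(bQ_S-P_S)/2\ge0$ and

$$
\tilde P=P+\sum_xw(x)\,Q(\cdot\mid N_S=x).
$$

Then $2\tilde P_S=P_S+bQ_S$. Take the normalised $\tilde P$ as the true law, with schedules $V$ and $S$ equally likely. The expected log likelihood of $Q'$ is proportional to

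$$
\sum P\log Q'+\sum_xw(x)\sum_yQ(y\mid x)\log Q'(y\mid x)+b\sum Q_S\log Q'_S .
$$

Each term is finite and maximal at $Q$, the first uniquely so. Robustness gives $\tilde P(\ell-Q\ell)=0$. Together with (i), this gives $P\{E_Q(\ell\mid N_S)-Q\ell\}=0$, which is (ii). $\square$

We next adapt the distance argument for invariant sets of Bony (1969) and Brezis (1970). Let $P^\alpha$, $0\le\alpha\le1$, be laws with finite means and a common support. Suppose that the scores $\xi^\alpha=\partial\log P^\alpha/\partial\alpha$ are uniformly bounded on this support and that $d(P^0)<\infty$.

Between $\alpha$ and $\alpha'$, the quantity $-\sum P^\alpha\log Q$ changes by a factor of at most $e^{C|\alpha-\alpha'|}$, uniformly in $Q$. Therefore $\delta(\alpha)=d(P^\alpha)$ is finite and continuous. If $Q^\alpha$ is a fit of $P^\alpha$, then $\delta(\alpha')\le D(P^{\alpha'},Q^\alpha)$, with equality at $\alpha'=\alpha$. The upper right derivative thus satisfies

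$$
\delta^+(\alpha)\le\sum P^\alpha\xi^\alpha\log(P^\alpha/Q^\alpha). \tag{A1}
$$

Let $R$ be a law with $D(P^\alpha,R)<\infty$, and suppose that $\xi^\alpha$ extends to the support of $R$ with $R\xi^\alpha=0$. Then

$$
\sum P^\alpha\xi^\alpha\log\frac{P^\alpha}{R}=\sum\xi^\alpha\Big(P^\alpha\log\frac{P^\alpha}{R}+R-P^\alpha\Big)\le(\sup\xi^\alpha)\,D(P^\alpha,R), \tag{A2}
$$

because each expression in parentheses is nonnegative.

For $S\subset V$ containing $t_m$, and $z\in(0,\infty)^m$, define

$$
p_x(z)=E_Q(z^Y\mid N_S=x),\qquad(\gamma_{S,z}Q)(y)=Q(y)\,z^y/p_{N_S(y)}(z).
$$

The map $\gamma_{S,z}$ tilts the conditional law given $N_S$ and preserves the law of $N_S$. It acts separately on each level, and its inverse is $\gamma_{S,1/z}$. Let $\Gamma$ be the group generated by these maps.

**Lemma A2.** *Let $Q\in\mathcal Q_V$. Then $\mathcal Q_V$ contains* (i) *the law proportional to $Q(y)z^y$, for each $z\in(0,1]^m$, and* (ii) *$\gamma Q$, for each $\gamma\in\Gamma$.*

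*Proof.* Write $z^y=e^{\ell(y)}$, and let $P^0=Q(\cdot\mid F_B)$ for large $B$. Then $d(P^0)\le-\log Q(F_B)$. In both parts we choose fits $Q^\alpha$ with the correct mean.

For (i), take $P^\alpha\propto P^0e^{\alpha\ell}$. Its score is $\xi^\alpha=\ell-P^\alpha\ell\le-P^\alpha\ell$, and $Q^\alpha\xi^\alpha=0$. By (A1), (A2) and Gronwall's inequality,

$$
d(P^1)\le d(P^0)/P^0e^\ell\to0\qquad(B\to\infty).
$$

Since $P^1$ converges to the tilted law and $\mathcal Q_V$ is closed, (i) follows.

For (ii), first suppose that $1-Q(F_B)=O(e^{-aB})$ for some $a>0$. Let $P^\alpha$ be the tilt of $P^0$ by $e^{\alpha\ell}$ conditionally on $N_S$. Its score $\xi^\alpha=\ell-E_{P^\alpha}(\ell\mid N_S)$ is bounded by $2\theta B$, where $\theta=\max_j|\log z_j|$.

Let $R$ have the $N_S$-marginal of $P^\alpha$ and the conditional law of $Q^\alpha$ given $N_S$. It is supported in $F_B$. Lemma A1, applied at $Q^\alpha$ with $\psi(Q')=\sum P^\alpha\log Q'$, gives $R\ell=P^\alpha\ell$. Hence $R\xi^\alpha=0$.

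The ratio $R/Q^\alpha$ is a function of $N_S$, so $Q^\alpha$ may be replaced by $R$ in (A1). Also $D(P^\alpha,R)\le\delta(\alpha)$ by the chain rule. Thus (A2) yields

$$
d(P^1)\le e^{2\theta B}d(P^0).
$$

Letting $B\to\infty$ proves that $\gamma_{S,z}Q\in\mathcal Q_V$ when $2\theta<a$. The law of $|Y|$ is unchanged, so repetition gives every $z$.

For general $Q$, first tilt by $e^{-a|y|}$ using (i). This tilt commutes with $\gamma_{S,z}$, and we let $a\downarrow0$. $\square$

### The orbits of $\Gamma$

The next two lemmas do not use robustness. Let $J$ be a finite set of levels $r\ge1$ on which $Q$ is strictly positive. For $S\ni t_m$, let $x$ range over the values of $N_S$ on these levels. Define $H_S(Q)$ as the linear span of the functions $x\mapsto\log p_x(z)$, for $z\in(0,\infty)^m$. Differentiation at $z=(1,\dots,1)$ shows that it contains $E_Q(\ell\mid N_S)$ for every $\ell$.

For a polynomial $f$ that is irreducible over $\mathbb C$, let $\mu_f(x)$ be the multiplicity of $f$ in $p_x$.

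**Lemma A3.** (i) *The space $H_S(Q)$ is spanned by the functions $\mu_f$. In particular, for fixed $S$ and $J$ it has only finitely many possible values.*

(ii) *For $h\in H_S(Q)$, there is a $\gamma\in\Gamma$ such that $\gamma Q=Q^{[h]}$ on the levels in $J$. It can be chosen so that $\gamma Q\to Q$ as $h\to0$.*

*Proof.* Since $p_x(1,\dots,1)=1$, a real vector $c$ is orthogonal to $H_S(Q)$ if and only if

$$
0\equiv\sum_xc_x\frac{\nabla p_x}{p_x}=\sum_f(c\cdot\mu_f)\frac{\nabla f}{f},
$$

where the last sum runs over nonproportional irreducible factors. Clearing denominators shows that each $f$ then divides every component of $(c\cdot\mu_f)\nabla f$. By comparison of degrees, $c\cdot\mu_f=0$. The converse is immediate. Multiplicities are integers bounded by $\max J$, which completes (i).

For (ii), put $\sigma_z=\gamma_{S,1/z}\gamma_{\{t_m\},z}$ and $h_z(x)=\log p_x(z)$. Direct substitution gives $\sigma_z^{\pm1}Q=Q^{[\pm h_z]}$. These maps leave all the $p_x$ unchanged.

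The partial derivatives of $z\mapsto h_z$ span $H_S(Q)$. We can therefore choose $z^1,\dots,z^k$ so that

$$
(w^1,\dots,w^k)\mapsto\sum_i(h_{w^i}-h_{z^i})
$$

is a submersion into $H_S(Q)$ at $w^i=z^i$. It has a continuous local right inverse. For small $h$, use the corresponding $\gamma=\prod_i\sigma_{w^i}\sigma_{z^i}^{-1}$. A general $h$ is obtained by repetition. $\square$

From now until the end of the proof of Theorem 1, let $U=\{u_1<\dots<u_k\}$ and $u_0=0$. Form $V$ from $U$ by inserting two points $s_i<s_i'$ in each interval $(u_{i-1},u_i)$.

For $S=U$, the polynomial $p_x$ is homogeneous of degree $x_i-x_{i-1}$ in the three variables belonging to the $i$th interval, where $x_0=0$. Distinct values $x$ therefore give nonproportional polynomials. On level 1 these polynomials are linear, and hence irreducible.

**Lemma A4.** *Suppose that $Q$ is strictly positive and not multinomial on each level in the finite set $J$. Then there are laws $\gamma Q$, $\gamma\in\Gamma$, arbitrarily close to $Q$ for which $p_x$ is irreducible for every value $x$ of $N_U$ on these levels.*

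*Proof.* Any finitely many elements of $\Gamma$, together with the identity, are values of a single product

$$
\gamma(w)=\gamma_{S_1,w^1}\cdots\gamma_{S_M,w^M}.
$$

To see this, concatenate their expressions and set unwanted parameters equal to one. On each level in $J$, the law $\gamma(w)Q$ is real analytic in $w$, which ranges over a connected orthant.

Fix $r\in J$; necessarily $r\ge2$. Let $K$ be the conditional law of $Q$ on level $r$. Let $\mathcal O$ be its orbit under $\Gamma$, and $\bar{\mathcal O}$ the closure of $\mathcal O$ among strictly positive laws on this level. Working on this level only, put

$$
\mathcal H_S=\sum_{K'\in\mathcal O}H_S(K').
$$

*Step 1.* We claim that

$$
K'\in\bar{\mathcal O},\ h\in\mathcal H_S\quad\Longrightarrow\quad K'^{[h]}\in\bar{\mathcal O},\quad E_{K'}(\ell\mid N_S)\in\mathcal H_S. \tag{A3}
$$

Take a family $\gamma(w)K$ passing through a given point of $\mathcal O$ and through finitely many points whose spaces $H_S$ span $\mathcal H_S$. For a proper subspace $H$ of $\mathcal H_S$, the condition $H_S\{\gamma(w)K\}\subset H$ is a system of analytic equations that does not hold identically. Its solution set is nowhere dense.

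By Lemma A3(i), only finitely many $H$ need be considered. Hence $H_S(K')=\mathcal H_S$ on a dense subset of $\mathcal O$. Lemma A3(ii) and continuity give (A3).

*Step 2.* For $t\in V\setminus\{t_m\}$, write $\mathcal H_t=\mathcal H_{\{t,t_m\}}$. This is a space of functions on $\{0,\dots,r\}$ containing the affine functions. We show that some $\mathcal H_t$ contains a function that is not affine.

Suppose not. Then $\log E_K\{z^Y\mid N(t)=j\}$ is affine in $j$ for every $t$ and $z$. For $t=t_1$, the values at $j=r$ and $j=r-1$ show that the conditional generating functions are $z_1^jA^{r-j}$, with $A$ linear in $z_2,\dots,z_m$. The generating function of $K$ is therefore $\sum_jc_jz_1^jA^{r-j}$.

The same argument at $t=t_{m-1}$, starting from $j=0$ and $j=1$, shows that this polynomial becomes the $r$th power of a linear form when $z_m=0$. Since $m\ge3$, we may set $z_3=\dots=z_m=0$ and compare coefficients. This gives $c_j=\binom rj\beta_1^j\beta_2^{r-j}$ for some $\beta_1,\beta_2>0$. Hence $K$ is multinomial, a contradiction.

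*Step 3.* We show that each $\mathcal H_t$ contains all functions. Let $u,t<t_m$ be distinct grid points, and let $f\in\mathcal H_u$ take distinct values. By (A3), we may tilt $K$ by $e^{\lambda f\{N(u)\}}$, take the conditional mean of $N(u)$ given $N(t)=j$, and let $\lambda\to\infty$. It follows that $\mathcal H_t$ contains

$$
j\mapsto\arg\max_{i\le j}f(i)\quad(u<t),\qquad j\mapsto\arg\max_{i\ge j}f(i)\quad(u>t).
$$

For arbitrary $f\in\mathcal H_u$, apply this to $f(i)+\theta i$, which takes distinct values for all but finitely many $\theta$. The maximiser is the derivative in $\theta$ of the maximum. The first maximum is constant in $j$ for very negative $\theta$, and the second for very positive $\theta$. Integration in $\theta$ shows that $\mathcal H_t$ contains

$$
f^{\rightarrow}(j)=\max_{i\le j}f(i)\quad(u<t),\qquad f^{\leftarrow}(j)=\max_{i\ge j}f(i)\quad(u>t).
$$

Adding a linear function makes $f$ increasing or decreasing, as required, and then the relevant operation leaves it unchanged. Thus all the $\mathcal H_t$ equal one space $\mathcal H$, which is closed under both operations.

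Take a non-affine $f\in\mathcal H$. After subtracting an affine function and possibly changing sign, we have

$$
f(0)=\dots=f(a)=0<f(a+1)
$$

for some $1\le a\le r-1$. We now apply the operations three times.

1. For small $\theta>0$, $(\theta j-f^{\rightarrow})^{\rightarrow}=\theta\min(j,a)$.
2. For $a/r<\theta<a/(r-1)$, $\{\theta j-\min(j,a)\}^{\rightarrow}$ is a positive multiple of $1(j=r)$.
3. For $b=1,\dots,r$, $\{(r-b)1(j=r)-j\}^{\leftarrow}=-\min(j,b)$.

The last functions and the constants span all functions on $\{0,\dots,r\}$.

*Step 4.* Let $s<u<t<t_m$ be grid points. As in Step 3, $\mathcal H_{\{s,t,t_m\}}$ contains

$$
\arg\max_{N(s)\le i\le N(t)}f(i)
$$

for every $f$ with distinct values. Place the two largest values of $f$ at $a<b$, and then exchange them. The two maximisers differ by $b-a$ if $N(s)\le a$ and $N(t)\ge b$, and agree otherwise. The indicator of this event therefore belongs to the space.

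For $a\ge b$, the same indicator equals $1\{N(s)\le a\}-1\{N(t)<b\}$. By (A3) and Step 3, $\bar{\mathcal O}$ is thus invariant under tilting by every function of $\{N(s),N(t)\}$.

*Step 5.* Fix a value $x$ of $N_U$ on level $r$. Put $d_i=x_i-x_{i-1}$ and $I=\{i:d_i>0\}$. Let $h$ count the violations of the following requirements, for $i,j\in I$:

- $N(s_i)$ and $N(s_i')$ belong to $\{x_{i-1},x_i\}$;
- $N(s_i)=x_i$ if and only if $N(s_j)=x_j$;
- $N(s_i')=x_i$ if and only if $N(s_j')=x_j$.

Inserted points in different intervals are separated by a point of $U$. Hence Steps 3 and 4 give $K^{[-\lambda h]}\in\bar{\mathcal O}$.

Given $N_U=x$, exactly three configurations have $h=0$: all events lie in first subintervals, all in second subintervals, or all in third subintervals. Write $z_{i1},z_{i2},z_{i3}$ for the variables of interval $i$. As $\lambda\to\infty$, the polynomial $p_x$ tends to

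$$
c_1\prod_{i\in I}z_{i1}^{d_i}+c_2\prod_{i\in I}z_{i2}^{d_i}+c_3\prod_{i\in I}z_{i3}^{d_i},\qquad c_1,c_2,c_3>0. \tag{A4}
$$

No variable divides the sum of the last two terms. That sum is squarefree, because one of its partial derivatives is a nonzero monomial. View (A4) as a polynomial in one $z_{i1}$, $i\in I$. Eisenstein's criterion, applied at any prime factor of that sum, and Gauss's lemma show that (A4) is irreducible.

The reducible forms of a given multidegree constitute an algebraic set, being a finite union of images of products of projective spaces. Some polynomial in the coefficients therefore vanishes on this set but not at (A4). By continuity, it is nonzero at the polynomial $p_x$ of some point of $\mathcal O$.

Choose such a point for each $x$ on each level in $J$, and include all the corresponding group elements in one family $\gamma(w)$. By analyticity, all the $p_x$ are irreducible for a dense set of $w$. Taking $w$ close to $(1,\dots,1)$ proves the lemma. $\square$

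### Passing between levels

For $t\in V\setminus\{t_m\}$, write

$$
\Phi_j(z)=E_Q\big[z^Y1\{N(t)=j\}\big].
$$

**Lemma A5.** *Let $r\ge2$. Suppose that level $r$ is multinomial for every law in a neighbourhood of $Q$ in $\mathcal Q_V$. Then, for each $t\in V\setminus\{t_m\}$ and $0\le j\le r-2$, there is a $c>0$ such that*

$$
\Phi_j\Phi_{j+2}=c\,\Phi_{j+1}^2 \tag{A5}
$$

*as power series.*

*Proof.* Put $y^j=je_1+(r-j)e_m$. The function

$$
\psi(Q')=\log Q'(y^j)-2\log Q'(y^{j+1})+\log Q'(y^{j+2})
$$

is constant on the neighbourhood. For $z\in(1-\eta,1)^m$ with $\eta$ small, the law proportional to $Q(y)z^y$ has finite mean. By Lemma A2, it lies in the interior of the neighbourhood.

Under this law, the conditional mean of $Y_i$ given $N(t)=j$ is $z_i\,\partial\log\Phi_j/\partial z_i$. Lemma A1(ii), with $S=\{t\}$, says that its second difference in $j$ vanishes. Thus $\Phi_j\Phi_{j+2}/\Phi_{j+1}^2$ is constant on an open set, which gives (A5). $\square$

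Now let $W\subset U$ have at least two points, with $\max W<\max U$. Call a law on $V$ *nonstandard* if it is everywhere positive and its marginal on $W$ is not gamma-Poisson. This property is open among everywhere positive laws.

**Lemma A6.** *If $Q\in\mathcal Q_V$ is nonstandard, then $Q^{[h]}\in\mathcal Q_V$ for every finitely supported function $h$ of $N_U$.*

*Proof.* We first show that the hypothesis of Lemma A5 fails for some $r_0\ge2$. Otherwise (A5) holds for all $j$ and $t$. Identify the variables within each interval of $W$, and set those after $\max W$ equal to one. This gives the same identities for the marginal law on $W$.

For $t=\max W$, the series $\Phi_j$ is now the homogeneous part of degree $j$ of the generating function. By (A5), it is proportional to $\Phi_1^j$. The generating function is therefore $\varphi(a\cdot z)$, where $\varphi$ has positive coefficients and $a$ is scaled so that $\varphi'(0)=\varphi(0)$.

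For $t=\min W$ and $j=0$, (A5) becomes

$$
\varphi\varphi''=(1+\kappa)(\varphi')^2
$$

for some constant $\kappa$. Hence $\varphi(\zeta)=(1-\kappa\zeta)\varphi'(\zeta)$, and

$$
\varphi^{(i+1)}(0)=(1+i\kappa)\varphi^{(i)}(0).
$$

Positivity forces $\kappa\ge0$. The marginal then has the form (1), a contradiction.

Fix $B\ge r_0$ and an open neighbourhood $O$ of $Q$ in $\mathcal Q_V$ whose members are strictly positive on $F_B$. The subset $O_0$ on which level $r_0$ is not multinomial is open and nonempty. We claim that, for each $2\le r\le B$, the laws with multinomial level $r$ form a nowhere dense subset of $O_0$.

This subset is relatively closed. Suppose that it contains a nonempty open set $O_1$. By Lemma A5 with $t=u_2$, every law in $O_1$ satisfies

$$
\Phi_2=c\,\Phi_1^2/\Phi_0.
$$

The series $\Phi_0$ has a nonzero constant term, and $\Phi_1$ has none. Hence the part of $\Phi_2$ of degree $r_0$ is determined, up to a constant factor, by the levels below $r_0$.

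By Lemmas A2 and A4, some $Q'\in O_1$ has irreducible $p_x$ for every value $x$ of $N_U$ on level $r_0$. Let $x$ have two events in the first interval of $U$ and $r_0-2$ in the last. Let $x'$ have two events in the second interval and $r_0-2$ in the last.

The polynomial $p_x$ divides no other polynomial associated with $N_U$ on levels $1,\dots,r_0$. By Lemma A3(i), the indicator of $x$ therefore belongs to $H_U(Q')$ for these levels. Lemmas A3(ii) and A2 give a law in $O_1$ that agrees with $Q'$ below level $r_0$, but has a different ratio of the probabilities of $x$ and $x'$. Both values have $N(u_2)=2$, so this contradicts the preceding paragraph. The claim follows.

Consequently, $O$ contains a law for which none of the levels $2,\dots,B$ is multinomial. By Lemmas A2 and A4, it contains a law $Q'$ for which all the $p_x$ on levels $1,\dots,B$ are irreducible. These polynomials are nonproportional, so $H_U(Q')$ contains every function on these levels.

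Thus some member of $\mathcal Q_V$ agrees with $Q'^{[h]}$ on $F_B$. Let $B\to\infty$ and shrink $O$ to $Q$. These members converge pointwise to $Q^{[h]}$, which proves the lemma. $\square$

### Proofs of the main results

*Proof of Theorem 1.* Let $Q_0\in\mathcal Q$ have full support and not be gamma-Poisson. The parameters in (1) are identified by the one-dimensional marginals. Hence $Q_0$ fails to be gamma-Poisson on some finite $W$, which we may take to have at least two points.

Let $U$ be any finite set containing $W$ and a later point, and construct $V$ as above. Regard $Q_0$ as a law on $V$. After a small tilt from Lemma A2(i), we may assume that it is nonstandard and has finite mean.

We first establish the following statement.

(∗) *If $P$ is everywhere positive with finite mean, $d(P)<\infty$, and $Q$ is a nonstandard fit of $P$ with the correct mean, then $Q_U=P_U$.*

By Lemma A6, the function $\lambda\mapsto\sum P\log Q^{[\lambda h]}$ is maximal at zero for every finitely supported $h(N_U)$. Differentiation shows that $P$ and $Q$ have the same conditional law of $N_U$ given $|Y|$.

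It remains to compare the masses $\pi_P$ and $\pi_Q$ of a level $r\ge1$. Put

$$
\ell=N(u_1),\qquad h=\ell\,1(|y|=r),\qquad\tilde Q=Q^{[\lambda h]},
$$

with $\lambda>0$ small enough that $\tilde Q$ is nonstandard. Let $K$ and $\tilde K$ be the conditional laws of $Q$ and $\tilde Q$ on level $r$. Then $\tilde K\ell>K\ell$.

The law $\tilde Q$ is a local maximiser in $\mathcal Q_V$ of

$$
\sum P\log Q'^{[-\lambda h]}=\sum P\log Q'-\pi_P\log E_{Q'}\big(e^{-\lambda\ell}\mid|Y|=r\big)+\text{const}.
$$

Indeed, a nearby everywhere positive $Q'$ is nonstandard, so $Q'^{[-\lambda h]}\in\mathcal Q_V$ by Lemma A6. Any other nearby $Q'$ gives the value $-\infty$.

Apply Lemma A1(i) at $\tilde Q$, with $R=P$ and $g=\pi_P(\tilde K-K)$. Since $P\ell=Q\ell$,

$$
0=P\ell-\tilde Q\ell+\pi_P(\tilde K-K)\ell=(\pi_P-\pi_Q)(\tilde K-K)\ell .
$$

Thus $\pi_P=\pi_Q$ for every $r\ge1$, and hence also for $r=0$. This proves (∗).

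Fix $B\ge1$. Let $h$ range over the finite-dimensional space of functions of $N_U$ that vanish outside $F_B$, and let $P_h\propto Q_0e^h$. Let $\mathcal E$ be the set of $h$ for which $P_h$ is not nonstandard.

On $\{N(\max W)>B\}$, the $W$-marginal of $Q_0e^h$ does not depend on $h$. The ratios of the probabilities (1) on this set determine $\kappa$ and all the $a_j$. Therefore, if $\mathcal E$ is nonempty, it is given by equations

$$
Q_0\{e^h1(N_W=w)\}=c_w,
$$

one for each value $w$ whose last coordinate is at most $B$. There are at least three such equations, and they involve disjoint nonempty sets of coordinates of $h$. Thus $\mathcal E$ is empty or is a closed submanifold of codimension at least three. Its complement is connected and dense, and contains zero.

The set $\{h:P_h\in\mathcal Q_V\}$ is closed and contains zero. Let $h_0\notin\mathcal E$ belong to it. For $h$ in a small ball about $h_0$, the value $d(P_h)\le D(P_h,P_{h_0})$ is small. Every fit of $P_h$ is then everywhere positive and close to $P_{h_0}$, and so is nonstandard.

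Along the segment from $h_0$ to $h$, the score $\xi^\alpha$ is a bounded function of $N_U$. Choose fits $Q^\alpha$ with the correct mean. Then (∗) gives $Q^\alpha\xi^\alpha=0$, and (A1) and (A2) give $\delta^+\le C\delta$. Since $\delta(0)=0$, we obtain $P_h\in\mathcal Q_V$.

Connectedness and closure now show that $P_h\in\mathcal Q_V$ for all $h$ and all $B$. The $U$-marginals of these laws are dense in the set of all laws on $U$. Every finite set of times is contained in such a $U$, so $\mathcal Q$ is saturated. $\square$

*Proof of Theorem 2.* A saturated model is robust, because $P_V$ is itself a fit.

In case (i), we use the exponential-family argument of Gourieroux et al. (1984). Fix $\kappa$, and write $Q^\Lambda$ for the law (1). On each schedule, the log ratio of two such laws is affine in the counts. Hence

$$
L(Q^{\Lambda_0})-L(Q^\Lambda)=\sum_SG(S)\,D\big(Q_S^{\Lambda_0},Q_S^\Lambda\big)\ge0 \tag{A6}
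$$

whenever $L(Q^\Lambda)$ is finite. Coordinates with zero true mean vanish almost surely and may be omitted from the expectation.

If $\Lambda_0$ vanishes on $V$, then $Q^{\Lambda_0}$ is a fit. Otherwise, $L(Q^{\Lambda_0})$ is upper semicontinuous in $\kappa$. It tends to $-\infty$ as $\kappa\to\infty$, because $Q^{\Lambda_0}(0)\to1$. Its maximum over $\mathcal K$ is therefore attained, and the model is robust.

Conversely, suppose that $\mathcal Q$ is robust and not saturated. By Theorem 1, all its members are gamma-Poisson. Let $\mathcal K$ be the closure of their set of dispersions. Then $\mathcal Q_V\subset\mathcal G_V(\mathcal K)$.

Describe the everywhere positive laws (1) by the coordinates

$$
b_j=\log\frac{Q(e_j)}{Q(0)},\qquad\kappa=\frac{2Q(0)Q(2e_1)}{Q(e_1)^2}-1.
$$

Those in $\mathcal Q_V$ form a relatively closed subset $\mathcal C$ of the open set $\{\kappa\sum_je^{b_j}<1\}$. Linear tilting translates $b$ and fixes $\kappa$.

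Let $(b_0,\kappa_0)\in\mathcal C$. For $b$ near $b_0$, the squared distance $\Delta(b)$ from $(b,\kappa_0)$ to $\mathcal C$ is attained at some $(b',\kappa')$. Lemma A1(i), with $\psi$ equal to minus the squared distance from $(b,\kappa_0)$, gives $b'=b$. Therefore

$$
\Delta(\tilde b)\le\Delta(b)+\|\tilde b-b\|^2
$$

for all $b$ and $\tilde b$ near $b_0$. It follows that $\Delta$ is locally constant, and hence zero.

The set $\{b:(b,\kappa_0)\in\mathcal C\}$ is thus both open and closed in the convex set $\{b:\kappa_0\sum_je^{b_j}<1\}$, and so equals it. Taking closures gives $\mathcal Q_V=\mathcal G_V(\mathcal K)$. $\square$

*Proof of Theorem 3.* Saturated models are robust. Binomial models are robust because (A6) holds for them also.

For the converse, adjoin $\tau$ to each grid as an artificial last time, with $N(\tau)=B$. All laws now lie on level $B$.

The proof of Lemma A1 uses only true laws dominated by the working law under consideration, so it remains valid. Its part (ii) is trivial for $S=\{\tau\}$. The proof of Lemma A2(ii) applies with $P^0=Q$ and $d(P^0)=0$. Hence $\mathcal Q_V$ is invariant under $\Gamma$.

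Suppose that some member is not binomial. It is then not multinomial on some grid, nor on any refinement of that grid. Let $U$ be any such refinement ending at $\tau$, and insert points as in Lemma A4. That lemma gives a law in $\mathcal Q_V$ for which all the $p_x$ are irreducible. By Lemma A3, its orbit has every strictly positive marginal on $U$. The model is therefore saturated.

If all members are binomial, the maps $\gamma_{\{\tau\},z}$ take any one of their multinomial laws to every strictly positive multinomial law. Taking closures completes the proof. $\square$

*Proof of Proposition 1.* Let $Q_s$ be the law of $N(s)$. For a mixed Poisson process,

$$
\mu(j)=E_Q\{N(t)\mid N(s)=j\}=j+\Big\{\frac{\Lambda(t)}{\Lambda(s)}-1\Big\}\frac{(j+1)Q_s(j+1)}{Q_s(j)}.
$$

If $\mu$ were affine, $Q_s$ would have the form (1), and the frailty would be gamma or constant by uniqueness of Laplace transforms. This is the familiar characterisation of conjugate priors by linear posterior means (Diaconis & Ylvisaker, 1979). We may therefore choose $j$ such that

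$$
c_0=\mu(j)-2\mu(j+1)+\mu(j+2)\ne0.
$$

Let $\nu$ put masses $1,-2,1$ at the points with $N(t)=j+2$ and $N(s)=j,j+1,j+2$, respectively. Let $\nu_s$ be its $N(s)$-marginal. For small $|\epsilon|$,

$$
P=Q+\epsilon\nu-\epsilon(1-\rho)\sum_i\nu_s(i)\,Q\{\cdot\mid N(s)=i\}
$$

is an everywhere positive law. Its mean at $t$ is $\Lambda(t)-\epsilon(1-\rho)c_0$.

Every $Q'\in\mathcal Q_{\{s,t\}}$ with finite expected log likelihood is everywhere positive and has binomial $N(s)$ given $N(t)$. Thus $\sum\nu\log Q'$ does not depend on $Q'$. Substitution gives

$$
L(Q')=\epsilon\rho\sum\nu\log Q'+\sum Q_s\log Q_s'+\rho\sum_i\{Q_s(i)-\epsilon(1-\rho)\nu_s(i)\}\sum_yQ(y\mid i)\log Q'(y\mid i).
$$

The weights in braces are positive for small $|\epsilon|$. Hence $Q$ is the unique maximiser, and $c=-(1-\rho)c_0$. $\square$

## References

Bar-Lev, S. K., Bshouty, D., Enis, P., Letac, G., Lu, I.-L. & Richards, D. (1994). The diagonal multivariate natural exponential families and their classification. *J. Theor. Prob.* **7**, 883–929.

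Bony, J.-M. (1969). Principe du maximum, inégalité de Harnack et unicité du problème de Cauchy pour les opérateurs elliptiques dégénérés. *Ann. Inst. Fourier* **19**, 277–304.

Brezis, H. (1970). On a characterization of flow-invariant sets. *Commun. Pure Appl. Math.* **23**, 261–263.

Datta, S. & Satten, G. A. (2001). Validity of the Aalen–Johansen estimators of stage occupation probabilities and Nelson–Aalen estimators of integrated transition hazards for non-Markov models. *Statist. Prob. Lett.* **55**, 403–411.

Diaconis, P. & Ylvisaker, D. (1979). Conjugate priors for exponential families. *Ann. Statist.* **7**, 269–281.

Gourieroux, C., Monfort, A. & Trognon, A. (1984). Pseudo maximum likelihood methods: theory. *Econometrica* **52**, 681–700.

Hawkes, A. G. & Oakes, D. (1974). A cluster process representation of a self-exciting process. *J. Appl. Prob.* **11**, 493–503.

Hua, L. & Zhang, Y. (2012). Spline-based semiparametric projected generalized estimating equation method for panel count data. *Biostatistics* **13**, 440–454.

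Hua, L., Zhang, Y. & Tu, W. (2014). A spline-based semiparametric sieve likelihood method for over-dispersed panel count data. *Can. J. Statist.* **42**, 217–245.

Kalbfleisch, J. D. & Lawless, J. F. (1985). The analysis of panel data under a Markov assumption. *J. Am. Statist. Assoc.* **80**, 863–871.

Lu, M., Zhang, Y. & Huang, J. (2007). Estimation of the mean function with panel count data using monotone polynomial splines. *Biometrika* **94**, 705–718.

Puig, P. & Valero, J. (2006). Count data distributions: some characterizations with applications. *J. Am. Statist. Assoc.* **101**, 332–340.

Sun, D., Guo, Y., Li, Y., Tu, W. & Sun, J. (2026). A robust approach for regression analysis of panel count data with time-varying covariates. arXiv:2611.33607.

Sun, J. & Kalbfleisch, J. D. (1995). Estimation of the mean function of point processes based on panel count data. *Statist. Sinica* **5**, 279–290.

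Thall, P. F. (1988). Mixed Poisson likelihood regression models for longitudinal interval count data. *Biometrics* **44**, 197–209.

van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge: Cambridge University Press.

Wellner, J. A. & Zhang, Y. (2000). Two estimators of the mean of a counting process with panel count data. *Ann. Statist.* **28**, 779–814.

Wellner, J. A. & Zhang, Y. (2007). Two likelihood-based semiparametric estimation methods for panel count data with covariates. *Ann. Statist.* **35**, 2106–2142.

Zhang, Y. & Jamshidian, M. (2003). The gamma-frailty Poisson model for the nonparametric estimation of panel count data. *Biometrics* **59**, 1099–1106.
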